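\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Markov fields and kernel packets beyond the Mondrian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable under iteration (STIT) tessellation defines a kernel, the probability that two points share a cell. For the Mondrian process this is the Laplace kernel, which is local in two ways: its Gaussian field is Markov, and a finite combination of its translates, called a kernel packet, has compact support. We ask which cut directions preserve these properties. First, we prove that a STIT kernel with fixed lifetime is Markov exactly when, after a linear change of variables, it is a product of isotropic exponential kernels on spaces of odd dimension. This also determines all norms for which $e^{-\|x\|}$ is the Green's function of a constant coefficient differential operator. Second, we find further Markov kernels by randomizing the lifetime. For non-singular directional distributions and under moment conditions, we show that these all come from B-spline lifetime laws. Third, we prove that an integrable STIT kernel has a packet exactly when the cut direction and the lifetime each take finitely many values. Consequently, the Mondrian is the only case with both properties, up to linear maps.
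\end{abstract}

\maketitle

\section{Introduction}

The STIT process of Nagel and Weiss \cite{NW} partitions $\RR^d$ by cutting cells repeatedly with random hyperplanes. Its law depends on a measure $\phi$ on the sphere, which governs the directions of the cuts. Coordinate directions give the Mondrian process \cite{RT}, whose cells are random features for the Laplace kernel $e^{-\|x\|_1}$ \cite{Balog}. O'Reilly and Tran \cite{OT} identified the kernels obtained from all other STIT processes. They are the functions $e^{-\|x\|}$ in which the norm is the support function of a zonoid. A random lifetime gives their scale mixtures.

For computation, the Laplace kernel has two useful features besides its random approximation. It is the Green's function of a multiple of $\prod_j(1-\partial_j^2)$, so its Gaussian field has the spatial Markov property. Green's functions are the starting point for sparse precision methods in spatial statistics \cite{LRL}. It also admits kernel packets, which are compactly supported combinations of finitely many translates. Packets give exact and scalable Gaussian process regression, and have been constructed for univariate kernels and for sums and products of these \cite{CDT,DTZ}.

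Which cut directions keep this local structure? To our knowledge the question has not been considered. The Mondrian cannot be the whole answer, because the isotropic kernel $e^{-|x|}$ is the Green's function of a multiple of $(1-\Delta)^{(d+1)/2}$ when $d$ is odd. The same parity appears in the Markov property of L\'evy's Brownian motion \cite{McKean}.

Our answers are as follows. Theorem \ref{thm:markov} shows that for a fixed lifetime, products of these odd-dimensional kernels are the only Markov STIT kernels. No regularity of $\phi$ is assumed. In particular, adding one new direction to the Mondrian, with any positive weight, destroys the Markov property. Theorem \ref{thm:random} treats random lifetimes when $\phi$ is finitely supported or has an absolutely continuous part. For instance, among non-constant lifetimes satisfying our moment conditions, the isotropic STIT kernel in $\RR^3$ is Markov exactly for those that are uniform on an interval.

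Packets behave differently. Theorem \ref{thm:packet} shows that for a fixed lifetime they exist precisely when there are finitely many cut directions. These are the processes that lift to a Mondrian in higher dimension \cite[Theorem 3.1]{OT}. Their kernels need not be products, and the packets are explicit.

The closest earlier results come from convex geometry, since the Laplace transform of $e^{-\|x\|}$ is the volume of a polar body. For norms that are $C^\infty$ away from the origin, Theorem \ref{thm:markov} can be deduced from the theorem of Koldobsky, Merkurjev and Yaskin on bodies with polynomial section functions \cite{KMY}. For polytopes the polar volume is a rational function known as the canonical form \cite{BFWW}. The work of Winter and Baumbach \cite{WB} implies that its numerator is constant only for products of simplices. These cases yield the ellipsoids and the parallelepipeds. The other solutions are neither smooth nor polyhedral, and the main work below is to treat an arbitrary zonoid and force it to split as a product.

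\section{Background on STIT kernels}

This section fixes notation and proves the Fourier analytic facts used later. For zonoids we refer to \cite[Section 3.5]{Schneider}.

\subsection{The kernel and its zonoid}

Let $\phi$ be a finite even measure on $\Sph$ whose support spans $\RR^d$. Give the hyperplanes $\{x:\ip{u}{x}=t\}$ the measure $\Lambda=\mathrm{d}t\dint\phi(u)$. In the STIT process, each cell is cut independently at a rate equal to the $\Lambda$-measure of the hyperplanes hitting it, and the cut is drawn from $\Lambda$ restricted to those hyperplanes. A \emph{cut direction} is a pair $\pm u$ in the support of $\phi$. Put
\begin{equation}\label{e:norm}
\|x\|:=\int_{\Sph}|\ip{u}{x}|\dint\phi(u).
\end{equation}
This norm is the support function of a zonoid $\Pi$, which is the unit ball of the dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $V$ for volume.

The norm determines $\phi$, and $\Pi$ is a polytope if and only if $\phi$ has finite support. For any matrix $A$, the seminorm $|Ax|$ has the form \eqref{e:norm} with a measure carried by the row space of $A$. By dominated convergence and convexity, any seminorm of the form \eqref{e:norm} is differentiable at each $\theta$ with $\phi(\theta^\perp)=0$.

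Stop the process at an independent lifetime $\xi>0$. By \cite[Theorems 4.1 and 4.2]{OT}, the probability that $0$ and $x$ share a cell is the \emph{STIT kernel}
\[K(x)=\EE\, e^{-\xi\|x\|}.\]
Throughout the paper we assume that $K$ is integrable, or equivalently that $\EE\,\xi^{-d}<\infty$. A fixed lifetime can be absorbed into $\phi$, so in that case we take $\xi=1$. Let $a\ge0$ be the minimum of the support of $\xi$, and define
\[\widehat K(w):=\int e^{i\ip{w}{x}}K(x)\dint x,\qquad G(y):=\int e^{\ip{y}{x}}K(x)\dint x.\]
Then $(2\pi)^{-d}\widehat K$ is a probability density. If $a>0$, then $G$ is holomorphic where $\|\operatorname{Re}y\|_*<a$. We will use the classical formula
\begin{equation}\label{e:iso}
\int_{\RR^n}e^{i\ip{w}{x}-|x|}\dint x=\frac{c_n}{(1+|w|^2)^{(n+1)/2}},\qquad c_n:=\int_{\RR^n}e^{-|x|}\dint x.
\end{equation}

\subsection{The spectral density}

\begin{lemma}\label{lem:lower}
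There is $c>0$ such that $\widehat K(w)\ge c(1+|w|)^{-2d}$ for all $w\in\RR^d$.
\end{lemma}

\begin{proof}
Let $\nu$ be the image of $(\pi r^2)^{-1}\dint r\dint\phi(u)$ under $(r,u)\mapsto ru$, where $r\in\RR$. Then
\begin{equation}\label{e:levy}
\|x\|=\int(1-\cos\ip{w}{x})\dint\nu(w).
\end{equation}
Since $r^{-2}\ge(1+r^2)^{-1}$, we can split a compound Poisson part off this L\'evy measure. Thus $e^{-\|x\|}$ is the characteristic function of $W+\sum_{j=1}^J C_jU_j$ for some random vector $W$. Here $J$ is Poisson, the $C_j$ are standard Cauchy, the $U_j$ have law proportional to $\phi$, and all variables are independent.

For small $\ee$, the event that $J=d$, $|\det(U_1,\dots,U_d)|\ge\ee$ and $|W|\le1/\ee$ has positive probability. On this event, the conditional density of the sum given $J$, $W$ and the $U_j$ is at least $c_\ee(1+|w|)^{-2d}$. As $\widehat K$ is continuous, this proves the claim for $\xi=1$. In general, rescale and restrict $\xi$ to a compact subset of $(0,\infty)$ of positive probability.
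\end{proof}

For $w\in\RR^d\setminus\{0\}$ and $\zeta\in\CC\setminus\RR$, set
\[f_w(\zeta):=d!\,\EE\Big[\xi^{-d}\int_{\|x\|\le1}\big(1-\zeta\ip{w}{x}/\xi\big)^{-d-1}\dint x\Big].\]

\begin{lemma}\label{lem:lines}
The function $f_w$ is even and holomorphic, $f_w(ir)=\widehat K(rw)$ for real $r\neq0$, and
\begin{equation}\label{e:fbound}
|f_w(\zeta)|\le\widehat K(0)\big(|\zeta|/|\operatorname{Im}\zeta|\big)^{d+1}.
\end{equation}
Suppose that $r\mapsto\widehat K(rw)$ extends to a meromorphic function on $\CC$. Then $a>0$, and $f_w$ extends meromorphically with $f_w(\zeta)=G(\zeta w)$ near $0$. All poles of $f_w$ are real, and $a/\|w\|_*$ is one of them.
\end{lemma}

\begin{proof}
For real $t$ we have $|1-\zeta t|\ge|\operatorname{Im}\zeta|/|\zeta|$, which gives holomorphy and \eqref{e:fbound}. Evenness follows from $x\mapsto-x$. Inserting $e^{-\|x\|}=\int_0^\infty e^{-t}1_{\{\|x\|\le t\}}\dint t$ into the Fourier integral gives $f_w(ir)=\widehat K(rw)$.

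A meromorphic extension has no pole at $0$, since $\widehat K$ is bounded. A characteristic function that is smooth at $0$ has moments of all orders, given by its derivatives. Hence the $j$th Taylor coefficient of $f_w$ is
\begin{equation}\label{e:taylor}
G_j(w):=\frac1{j!}\int\ip{w}{x}^jK(x)\dint x=\frac{(d+j)!}{j!}\,\EE[\xi^{-d-j}]\int_{\|x\|\le1}\ip{w}{x}^j\dint x.
\end{equation}
Along even $j$ we have $G_j(w)^{1/j}\to\|w\|_*/a$. So $a>0$, and the radius of convergence is $a/\|w\|_*$. The circle of convergence contains a pole. All poles are real by \eqref{e:fbound}, and evenness finishes the proof.
\end{proof}

\subsection{The Markov property}

Let $X$ be the centered Gaussian field with covariance $K(x-y)$. We call $K$ \emph{Markov} if, for every bounded open set $D$ and every open $\Gamma\supset\partial D$, the restrictions of $X$ to $D$ and to $D^c$ are conditionally independent given its restriction to $\Gamma$. The following criterion is classical \cite{Molchan,Pitt,Rozanov}. We include the argument because definitions vary.

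\begin{prop}\label{prop:criterion}
A STIT kernel $K$ is Markov if and only if $1/\widehat K$ is a polynomial $P$, that is, if and only if $P(i\partial)K=\delta_0$ for some polynomial $P$.
\end{prop}

\begin{proof}
The reproducing kernel Hilbert space $\mathcal H$ of $K$ has squared norm $(2\pi)^{-d}\int|\widehat f|^2/\widehat K$, and contains $C_c^\infty$ by Lemma \ref{lem:lower}. Identify $\mathcal H$ with the Gaussian space of $X$. The orthogonal complement of the variables indexed by a set $A$ is then $\mathcal H_0(A):=\{f:f|_A=0\}$. So the Markov property says that $\mathcal H_0(\Gamma)$ is the orthogonal sum of $\mathcal H_0(\Gamma\cup D)$ and $\mathcal H_0(\Gamma\cup D^c)$.

If this holds, test functions with disjoint supports are orthogonal. The Fourier transform of $1/\widehat K$ is then supported at the origin, so $1/\widehat K$ is a polynomial.

Conversely, if $1/\widehat K=P$, then $\ip{f}{g}_{\mathcal H}=\int f\,P(i\partial)g$ for $g\in C_c^\infty$. Let $f\in\mathcal H_0(\Gamma)$. Every sufficiently fine mollification of $1_Df$ is orthogonal to every sufficiently fine mollification of $1_{D^c}f$. The mollifications of $f$ converge in $\mathcal H$, so both families converge in $\mathcal H$. Their limits give the required decomposition.
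\end{proof}

Suppose $K$ is Markov. By Lemma \ref{lem:lower}, the even polynomial $P=1/\widehat K$ has degree $2q\le2d$. Let $H(y):=P(iy)$, which is a real even polynomial. Lemma \ref{lem:lines} gives $f_w(\zeta)=1/H(\zeta w)$, and hence
\begin{equation}\label{e:H}
G=1/H\ \text{ in the interior of }a\Pi,\qquad H=0\ \text{ on }\partial(a\Pi).
\end{equation}
It also shows that $\zeta\mapsto H(\zeta w)$ has only real zeros. So for each $w$ there are numbers $b_j(w)\ge0$ with
\begin{equation}\label{e:roots}
P(rw)=P(0)\prod_{j=1}^q\big(1+r^2b_j(w)\big),\qquad r\in\RR.
\end{equation}
This is an instance of the known link between positive Laplace transforms and hyperbolic polynomials, see \cite{SS}.

\section{Markov STIT kernels}

\subsection{Characterization for a fixed lifetime}

In this subsection $K(x)=e^{-\|x\|}$, so $a=1$.

\begin{theorem}\label{thm:markov}
A STIT kernel with fixed lifetime is Markov if and only if there are odd integers $n_1,\dots,n_k$ and a linear isomorphism $(A_1,\dots,A_k):\RR^d\to\RR^{n_1}\times\dots\times\RR^{n_k}$ such that
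\begin{equation}\label{e:sum}
\|x\|=|A_1x|+\dots+|A_kx|.
\end{equation}
In these coordinates, $K$ is the Green's function of a multiple of $\prod_j(1-\Delta_j)^{(n_j+1)/2}$, where $\Delta_j$ is the Laplacian on $\RR^{n_j}$.
\end{theorem}

In terms of the tessellation, the coordinates are grouped into blocks of odd size, and each cut is isotropic within one block. Up to linear maps there is one Markov kernel for each partition of $d$ into odd parts. In the plane there is only the Mondrian. In $\RR^4$ the second example is $\exp(-|x_1|-|(x_2,x_3,x_4)|)$.

The proof is an induction on $d$ with three steps. A strictly convex $\Pi$ must be an ellipsoid. Otherwise some face of $\Pi$ inherits the Markov property, and by induction it supplies an ellipsoid that is a Minkowski summand of $\Pi$. Finally, that summand is a direct factor.

\begin{lemma}\label{lem:strict}
Let $d\ge2$. If $K$ is Markov and $\phi(\theta^\perp)=0$ for all $\theta\neq0$, then $\Pi$ is an ellipsoid.
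\end{lemma}

\begin{proof}
The norm is differentiable away from $0$, so $\Pi$ is strictly convex. Write $H=c\prod_ih_i^{e_i}$ with pairwise non-proportional irreducible real polynomials $h_i$. The points where two of the $h_i$ vanish, or where one vanishes together with its gradient, form an algebraic set of dimension at most $d-2$. Removing them from $\partial\Pi$ leaves a dense open subset. By \eqref{e:H} and invariance of domain, near each remaining point $\partial\Pi$ coincides with a smooth hypersurface $\{h_i=0\}$.

On this subset the Gauss map is smooth, and it is injective by strict convexity. By the constant rank theorem, it is a local diffeomorphism on a dense open set $\Omega\subset\partial\Pi$.

Fix $y\in\Omega$, with outer unit normal $\theta$ and $h_i(y)=0$. The inverse Gauss map is smooth near $\theta$, hence so is the norm. The function $\|x\|-\ip{y}{x}$ is nonnegative and vanishes at $\theta$. By homogeneity,
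\[0\le\|x\|-\ip{y}{x}\le C|v|^2/t\qquad\text{for }x=t\theta+v,\quad v\perp\theta,\quad|v|\le ct.\]
Thus $\|x\|-(1-\delta)\ip{y}{x}$ stays bounded, as $\delta\downarrow0$, on the region $1/\delta\le t\le2/\delta$, $|v|\le\delta^{-1/2}$. Integrating over this region gives
\[G((1-\delta)y)\ge c\,\delta^{-(d+1)/2}.\]
On the other hand, $\nabla h_i(y)$ is a nonzero multiple of $\theta$ and $\ip{y}{\theta}>0$. So $H((1-\delta)y)$ vanishes to order exactly $e_i$ in $\delta$. It follows that $e_i\ge(d+1)/2$. Also $\deg h_i\ge2$, by strict convexity.

Since $\deg H\le2d$, only one irreducible factor $h$ can have both degree at least $2$ and multiplicity at least $(d+1)/2$, and its degree is at most $3$. This factor vanishes on $\Omega$, and hence on $\partial\Pi$. As $H$ is even, uniqueness shows that $h(-y)$ is proportional to $h(y)$. As $h(0)\ne0$, the polynomial $h$ is even. Therefore $h$ is a multiple of $1-Q$ for a quadratic form $Q$, and $\|y\|_*^2=Q(y)$.
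\end{proof}

For a subspace $L$, let $\|x\|_L$ be the integral \eqref{e:norm} restricted to $L\cap\Sph$. The next lemma replaces the residue formula for canonical forms of polytopes \cite[(2.6)]{BFWW}. It needs no information about the type of singularity of $G$.

\begin{lemma}\label{lem:face}
Suppose $K$ is Markov and $\phi$ gives positive mass to some hyperplane through the origin. Then there is a subspace $L$ with $0<\dim L<d$ on which $\|\cdot\|_L$ is a norm and $e^{-\|\cdot\|_L}$ is Markov.
\end{lemma}

\begin{proof}
Among the proper subspaces $L$ that are spanned by the support of $\phi|_L$, choose one of maximal dimension. For each $\theta\neq0$, the span of the support of $\phi|_{\theta^\perp}$ is such a subspace. Hence $L\ne\{0\}$, and maximality gives $\phi(\theta^\perp\setminus L)=0$ for all nonzero $\theta\in L^\perp$. Write $x=x_1+x_2$ with $x_1\in L$ and $x_2\in L^\perp$. Then
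\[\|x\|=\|x_1\|_L+\|x\|',\]
where $\|\cdot\|'$ is generated by the part of $\phi$ outside $L$. This seminorm agrees with $\|\cdot\|$ on $L^\perp$. As a function on $\RR^d$, it is differentiable at every nonzero point of $L^\perp$.

Let $\theta$ minimize $\|\cdot\|$ on the Euclidean unit sphere of $L^\perp$, and let $s$ be the gradient of $\|\cdot\|'$ at $\theta$. The function $\psi(x):=\|x\|'-\ip{s}{x}$ is nonnegative, convex and positively homogeneous, and $\nabla\psi(\theta)=0$. By the choice of $\theta$, the projection of $s$ onto $L^\perp$ is $\|\theta\|\theta$. Therefore
\begin{equation}\label{e:ray}
\psi(x_2)\ge\|\theta\|\big(|x_2|-\ip{\theta}{x_2}\big),\qquad x_2\in L^\perp.
\end{equation}
For $0<\delta<1/2$, put
\[\psi_\delta(x):=\|x\|'-(1-\delta)\ip{s}{x}=(1-\delta)\psi(x)+\delta\|x\|',\qquad M_\delta(x_1):=\int_{L^\perp}e^{-\psi_\delta(x_1+x_2)}\dint x_2.\]
We claim that
\begin{equation}\label{e:ratio}
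\lim_{\delta\downarrow0}M_\delta(x_1)/M_\delta(0)=1\qquad\text{for every }x_1\in L.
\end{equation}

Since $\psi$ is bounded within distance $1$ of the ray through $\theta$, Fatou's lemma gives $M_\delta(0)\to\infty$. Consider the sets
\[B_R:=\big\{x_2\in L^\perp:|x_2|>R,\ \big|x_2/|x_2|-\theta\big|<1/R\big\}.\]
By \eqref{e:ray}, $e^{-\psi/2}$ is integrable on $L^\perp\setminus B_R$. So for each $R$, the probability measure $M_\delta(0)^{-1}e^{-\psi_\delta(x_2)}\dint x_2$ gives $B_R$ a mass tending to $1$.

The ratio in \eqref{e:ratio} is the mean of $\exp(\psi_\delta(x_2)-\psi_\delta(x_1+x_2))$ under this measure. The exponent is bounded in absolute value by $C|x_1|$, and it differs from $\psi(x_2)-\psi(x_1+x_2)$ by $O(\delta)$. The subgradients of $\psi$ are constant along rays and tend to $0$ near $\theta$. So the latter difference tends to $0$ uniformly on $B_R$ as $R\to\infty$. This proves \eqref{e:ratio}.

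By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. Thus $\log(M_\delta/M_\delta(0))$ is concave. It vanishes at $0$ and tends to $0$ pointwise, hence uniformly on the unit ball of $L$. By concavity it is at most $o(1)(1+|x_1|)$ on all of $L$.

Now take $y\in L$ near $0$, so that $\|x_1\|_L-\ip{y}{x_1}\ge c|x_1|$. The point $y+(1-\delta)s$ is interior to $\Pi$, because
\[\|x\|-\ip{y+(1-\delta)s}{x}\ge c|x_1|+\delta\|x\|'>0\qquad(x\ne0).\]
By \eqref{e:H} and dominated convergence,
\[\frac1{M_\delta(0)\,H(y+(1-\delta)s)}=\int_Le^{\ip{y}{x_1}-\|x_1\|_L}\frac{M_\delta(x_1)}{M_\delta(0)}\dint x_1\longrightarrow G_L(y),\]
where $G_L$ is the Laplace transform of $e^{-\|\cdot\|_L}$ on $L$. So on an open set, $1/G_L$ is a pointwise limit of polynomials of degree at most $2d$. It is therefore a polynomial. Analytic continuation to imaginary $y$ and Proposition \ref{prop:criterion} complete the proof.
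\end{proof}

\begin{lemma}\label{lem:split}
Suppose $K$ is Markov and $\|x\|=|Ax|+\|x\|'$, where $A$ is an $n\times d$ matrix of rank $n$ and $0<n<d$. Assume $\|\cdot\|'$ is generated as in \eqref{e:norm} by a measure $\phi'$ that gives no mass to the row space of $A$. Then the null space of $\|\cdot\|'$ is a linear complement of $\ker A$.
\end{lemma}

\begin{proof}
Use linear coordinates $(x_1,x_2)\in\RR^n\times\ker A$ with $x_1=Ax$, and put
\[g(x_1):=\frac{\int e^{-\|(x_1,x_2)\|'}\dint x_2}{\int e^{-\|(0,x_2)\|'}\dint x_2}.\]
The integrals converge because $\|\cdot\|'$ is a norm on $\ker A$. We will show that $g\equiv1$.

The function $g$ is even and log-concave, and $\|\cdot\|'$ is Lipschitz, so $e^{-C|x_1|}\le g(x_1)\le1$. By the assumption on $\phi'$ and Fubini's theorem, $\phi'(x_2^\perp)=0$ for almost every $x_2\in\ker A$. At these points $\|\cdot\|'$ is differentiable. By dominated convergence, $t\mapsto g(tx_1)$ is differentiable at $0$, and its derivative there vanishes by evenness.

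Let $k_0(x_1):=e^{-|x_1|}$ and $k:=k_0g$. Then $k$ is a constant multiple of the marginal of $K$, so $\widehat k$ is a constant multiple of $\widehat K(\cdot,0)$. Thus $P_1:=1/\widehat k$ is an even polynomial that factors along lines as in \eqref{e:roots}. Let $m$ be its degree and $P_1^*$ its homogeneous part of degree $m$.

As $t\downarrow0$, the functions $t^{-1}(k-k_0)(tx_1)$ tend to $0$ pointwise and are bounded by $C|x_1|$. Taking Fourier transforms,
\[t^{-n-1}\big(\widehat k(w/t)-\widehat k_0(w/t)\big)\to0\]
in the sense of distributions. On a closed ball that avoids the origin and the zeros of $P_1^*$, we have the uniform limits
\[t^{-m}\,\widehat k(w/t)\to1/P_1^*(w),\qquad t^{-n-1}\,\widehat k_0(w/t)\to c_n|w|^{-n-1}.\]
Hence $m=n+1$. Writing $m=2p$, we get $c_nP_1^*(w)=|w|^{2p}$ on that ball, and therefore everywhere.

Since $g\le1$, the number $\beta:=c_nP_1(0)=\int k_0/\int k$ is at least $1$. For $w\neq0$, the factorization along the line through $w$ gives numbers $b_j>0$ with
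\[c_nP_1(w)=\beta\prod_{j=1}^p(1+b_j),\qquad\beta\prod_{j=1}^pb_j=|w|^{2p}.\]
H\"older's inequality $\prod_j(1+b_j)\ge\big(1+(\prod_jb_j)^{1/p}\big)^p$ now yields
\[c_nP_1(w)\ge\big(\beta^{1/p}+|w|^2\big)^p\ge(1+|w|^2)^p.\]
By \eqref{e:iso}, this says $0<\widehat k\le\widehat k_0$. The two functions have the same integral, because $k(0)=k_0(0)$. So $k=k_0$ and $g\equiv1$.

For $x_1\ne0$ it follows that $\int_\RR g(tx_1)\dint t=\infty$, so $\|\cdot\|'$ is not a norm on $\RR x_1\times\ker A$. As it is a norm on $\ker A$, it vanishes at some point $(x_1,x_2)$. Thus $A$ maps its null space bijectively onto $\RR^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
By \eqref{e:iso} and Proposition \ref{prop:criterion}, a norm of the form \eqref{e:sum} with arbitrary block sizes gives a Markov kernel exactly when every size is odd, and the operator is then the stated one. It remains to show that a Markov kernel has a norm of this form. We use induction on $d$, the case $d=1$ being clear.

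If $\phi$ gives no mass to any hyperplane through the origin, Lemma \ref{lem:strict} applies. Otherwise take $L$ from Lemma \ref{lem:face}. By induction, $\|x\|_L=\sum_j|A_jx|$, where $L$ is the direct sum of the row spaces $L_j$ of the $A_j$. The seminorm $\|x\|-|A_1x|$ is generated by the part of $\phi$ outside $L$, together with measures carried by the $L_j$ for $j\ge2$. None of these measures charges $L_1$. So Lemma \ref{lem:split} provides linear coordinates in which
\[\|(x_1,x_2)\|=|x_1|+\|(0,x_2)\|.\]
The second term is a norm of the form \eqref{e:norm} in lower dimension. Its kernel is Markov, since $\widehat K$ factors. Applying the induction hypothesis to it finishes the proof.
\end{proof}

The theorem extends to all norms, because the differential equation itself forces the representation \eqref{e:norm}.

\begin{cor}
Let $\|\cdot\|$ be any norm on $\RR^d$, and let $\Pi$ be its dual unit ball. The following are equivalent:
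\begin{enumerate}
\item $e^{-\|x\|}$ is a fundamental solution of a constant coefficient differential operator;
\item $y\mapsto1/V((\Pi-y)^\circ)$ is a polynomial on the interior of $\Pi$;
\item $\Pi$ is linearly isomorphic to a product of Euclidean balls of odd dimension.
\end{enumerate}
\end{cor}

\begin{proof}
We have $G(y)=d!\,V((\Pi-y)^\circ)$. So (1) and (2) both say that $P\widehat K=1$ for a polynomial $P$, and (3) implies this by \eqref{e:iso}. If $P\widehat K=1$, the real continuous function $\widehat K$ has no zeros and is therefore positive. Then $e^{-\|x\|}$ is the characteristic function of a symmetric $1$-stable law, which implies \eqref{e:norm} \cite[Theorem 4.2]{Molchanov}. Now apply Theorem \ref{thm:markov}.
\end{proof}

A kernel with $n$ cut directions is a restriction of the Laplace kernel on $\RR^n$ \cite[Section 4.1]{OT}, so lifting restores the Markov property. No other Markov STIT kernel with fixed lifetime gives a smaller lift.

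\begin{cor}
There are a linear map $U:\RR^d\to\RR^N$ and a Markov STIT kernel $\tilde K$ with fixed lifetime such that $e^{-\|x\|}=\tilde K(Ux)$ if and only if $\Pi$ is a finite Minkowski sum of possibly degenerate ellipsoids. If $\phi$ has exactly $n$ cut directions, the least such $N$ is $n$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:markov}, a lift gives $\|x\|=\sum_{j=1}^k|B_jx|$ with $k\le N$. Conversely, any such sum has a lift, obtained by adding a zero row to each $B_j$ that has an even number of rows. If $\phi$ has finite support, uniqueness of the generating measure forces each $B_j$ to have rank at most $1$. Hence $N\ge k\ge n$, and the Laplace kernel attains $N=n$.
\end{proof}

\subsection{Random lifetimes}

Let $\xi^*$ denote the size-biased lifetime, defined by $\EE f(\xi^*)=\EE[\xi f(\xi)]/\EE\xi$. If $(\Theta_1,\dots,\Theta_q)$ is uniform on the probability simplex, the law of $\sum_j\alpha_j\Theta_j$ is the B-spline law with knots $\alpha_1,\dots,\alpha_q$ \cite{CS}. It is a point mass when all knots coincide.

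\begin{theorem}\label{thm:random}
Let $K$ be an integrable STIT kernel with lifetime $\xi$.
\begin{enumerate}
\item Suppose $\phi$ has finite support. Then $K$ is Markov if and only if there are exactly $d$ cut directions and $\xi$ is constant.
\item Suppose $d\geq2$, $\phi$ has a nonzero absolutely continuous part, and $\EE\xi^2<\infty$. Then $K$ is Markov if and only if $d$ is odd, $\Pi$ is an ellipsoid, and $(\xi^*)^2$ has a B-spline law with $(d+1)/2$ positive knots.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Only necessity needs proof. By \eqref{e:H}, $H$ vanishes on every facet hyperplane of the symmetric polytope $a\Pi$. Such a polytope has at least $2d$ facets, with equality only for a parallelepiped. Since $\deg H\le2d$, it is a parallelepiped, and its facets determine $H$ up to a constant. The kernel $e^{-a\|x\|}$ has the same polynomial up to a constant, and both kernels equal $1$ at the origin. So they coincide, and $\xi=a$ almost surely.

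(2) Suppose $K$ is Markov and $\deg P=2q$. Integrability of $1/P$ gives $2q\ge d+1$. By Fourier inversion and \eqref{e:roots},
\[\frac{1-K(tx)}t=\int(1-\cos\ip{w}{x})\,\nu_t(w)\dint w,\qquad\nu_t(w):=\frac{t^{2q-d-1}}{(2\pi)^dP(0)\prod_j(t^2+b_j(w))}.\]
As $t\downarrow0$ the left side increases to $\EE[\xi]\,\|x\|$. By \eqref{e:levy}, $\nu_t\to\EE[\xi]\,\nu$ as distributions away from the origin. If $2q>d+1$, then $\nu_t\to0$ locally uniformly off the zero set of the top homogeneous part of $P$. This would make $\nu$, and hence $\phi$, singular. Therefore $2q=d+1$.

Now $\nu_s\ge\nu_t$ for $s<t$. Each function $F=1-\cos\ip{w}{\cdot}$ satisfies
\begin{equation}\label{e:par}
F(x+y)+F(x-y)\le2F(x)+2F(y),
\end{equation}
since the right side minus the left is $2F(x)F(y)$. Integrate against $\nu_s-\nu_t$, let $s\downarrow0$, and divide by $t$. This gives \eqref{e:par} for
\[F(x)=t^{-2}\,\EE\big[t\xi\|x\|-1+e^{-t\xi\|x\|}\big].\]
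Letting $t\downarrow0$ and using $\EE\xi^2<\infty$ gives it for $F(x)=\|x\|^2$. Applying that inequality to the pair $x+y$, $x-y$ gives its reverse. So the parallelogram law holds, and $\Pi$ is an ellipsoid.

It remains to identify the Markov lifetimes when $\|x\|=|x|$ and $d=2q-1$. By \eqref{e:iso},
\[\widehat K(w)=c_d\,\EE[\xi]\;\EE\big((\xi^*)^2+|w|^2\big)^{-q}.\]
By \eqref{e:roots}, the kernel is Markov exactly when there are $\alpha_j>0$ such that
\begin{equation}\label{e:spline}
\EE\big((\xi^*)^2+s\big)^{-q}=\prod_{j=1}^q(\alpha_j+s)^{-1},\qquad s\ge0.
\end{equation}
Here the constant factor is fixed by letting $s\to\infty$. The right side equals $\EE(\sum_j\alpha_j\Theta_j+s)^{-q}$, as one sees by integrating $\exp(-\sum_j(\alpha_j+s)t_j)$ over the positive orthant along rays. Finally,
\[\Gamma(q)\,\EE(Z+s)^{-q}=\int_0^\infty t^{q-1}e^{-st}\,\EE e^{-tZ}\dint t\]
determines the law of a positive random variable $Z$. So \eqref{e:spline} is equivalent to the B-spline condition.
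\end{proof}

\begin{ex}
For $d=3$ and distinct knots, the condition says that $(\xi^*)^2$ is uniform on an interval $[a^2,b^2]$. Equivalently, $\xi$ is uniform on $[a,b]$, which is one of the two examples of a random lifetime in \cite[Section 4.1]{OT}. Then
\[K(x)=\frac{e^{-a|x|}-e^{-b|x|}}{(b-a)|x|},\qquad(a^2-\Delta)(b^2-\Delta)K=4\pi(a+b)\,\delta_0.\]
\end{ex}

\section{Kernel packets for STIT kernels}

Following \cite{CDT}, a \emph{packet} for $K$ is a compactly supported function $\sum_{i=1}^N\gamma_iK(\cdot-x_i)$, where $N\ge1$, the points $x_i$ are distinct, and the real coefficients $\gamma_i$ are nonzero.

\begin{theorem}\label{thm:packet}
An integrable STIT kernel has a packet if and only if both $\phi$ and the law of $\xi$ have finite support.
\end{theorem}

The existence proof follows the construction of exponential box splines \cite{Ron}. For the converse, we show that a packet forces $G$ to be rational, and then study its poles with the next lemma. This is a classical fact, proved by an argument that goes back to Liouville, see \cite{Rosenlicht}.

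\begin{lemma}\label{lem:exp}
Let $h$ be an irreducible complex polynomial. If $\sum_i\gamma_ie^{\ip{y}{x_i}}$ vanishes on $Z=\{y\in\CC^d:h(y)=0\}$, then $h$ has degree $1$.
\end{lemma}

\begin{proof}
Suppose not. Then no nonzero linear form is constant on $Z$. Work on a connected smooth piece of $Z$ on which $d-1$ of the variables are local coordinates. The corresponding partial derivatives preserve the field of rational functions on $Z$.

Choose a shortest relation $\sum_ir_ie^{\ell_i}=0$ with nonzero rational functions $r_i$ and distinct linear forms $\ell_i$. It has at least two terms, and we may assume $r_1=1$ and $\ell_1=0$. Differentiating gives shorter relations, whose coefficients must vanish. Hence $r_2e^{\ell_2}$ is a nonzero constant.

By analytic continuation, $p_1e^{\ell_2}=p_2$ on all of $Z$, for polynomials $p_1,p_2$ with $p_1\not\equiv0$ on $Z$. The nonconstant function $\ell_2$ takes all but finitely many complex values on $Z$. So $p_1-p_2$ vanishes on infinitely many disjoint subvarieties $\{\ell_2=2\pi ik\}$, $k\in\mathbb Z$, each of codimension one in $Z$. It therefore vanishes on $Z$. This gives $e^{\ell_2}\equiv1$ on $Z$, a contradiction.
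\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:packet}]
Suppose both supports are finite. Then the unit ball of $\|\cdot\|$ is a polytope. For each of its vertices $v$, fix a step $t_v>0$ and define
\[\nabla_{v,\lambda}f(x):=f(x)-e^{-\lambda t_v}f(x-t_vv).\]
Triangulate the facets without adding vertices, and let $C$ be the cone over a simplex with vertices $v_1,\dots,v_d$. In the coordinates $x=\sum_js_jv_j$,
\[1_C(x)\,e^{-\lambda\|x\|}=\prod_{j=1}^de^{-\lambda s_j}1_{\{s_j\ge0\}}.\]
The operator $\nabla_{v_j,\lambda}$ replaces the $j$th indicator by that of $0\le s_j<t_{v_j}$. The operators for the remaining vertices only add translates. Summing over the cones and using continuity, we find that $\big(\prod_v\nabla_{v,\lambda}\big)e^{-\lambda\|\cdot\|}$ is supported in the zonotope $\sum_v[0,t_vv]$.

Taking the product of these operators over all values $\lambda$ of $\xi$ and applying it to $K$ gives a function with compact support. Its coefficients sum to $\prod_{\lambda,v}(1-e^{-\lambda t_v})\neq0$, so it is a packet.

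Conversely, suppose a packet exists. Let $\Psi$ be its Laplace transform, which is entire, and put $S(y):=\sum_i\gamma_ie^{\ip{y}{x_i}}$. Then $\Psi(iw)=S(iw)\widehat K(w)$ for real $w$.

We first show that $G$ is rational along lines. Let $w\neq0$ belong to the dense open set $\Omega$ on which the numbers $\ip{w}{x_i}$ are distinct. By Rolle's theorem and induction, $\zeta\mapsto S(\zeta w)$ has at most $N-1$ real zeros, counted with multiplicity. Lemma \ref{lem:lines} shows that $a>0$ and that $f_w(\zeta)=\Psi(\zeta w)/S(\zeta w)$ has only real poles. So $Qf_w$ is entire for some nonzero polynomial $Q$ of degree less than $N$.

On the circle $|\zeta|=R$ we have $|1-\zeta^2/R^2|=2|\operatorname{Im}\zeta|/R$. By \eqref{e:fbound} and the maximum principle, for $R\ge1$,
\[\big|(1-\zeta^2/R^2)^{d+1}Q(\zeta)f_w(\zeta)\big|\le CR^{N-1},\qquad|\zeta|\le R.\]
Restricting to $|\zeta|\le R/2$ shows that $Qf_w$ is a polynomial of degree less than $N$.

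Next we show that $G$ is rational in all variables. The coefficients $G_j(w)$ in \eqref{e:taylor} are polynomials in $w$. For each $w\in\Omega$, the previous step shows that the $N$ columns of the matrix
\[\big(G_{j-l}(w)\big)_{j\ge N,\ 0\le l<N}\]
are linearly dependent. All its $N\times N$ minors therefore vanish identically, and the columns are dependent over the field of rational functions. So there are polynomials $q_l(w)$, not all zero, such that $\big(\sum_lq_l(w)\zeta^l\big)G(\zeta w)$ is a polynomial in $(\zeta,w)$. Fixing a suitable $\zeta\neq0$ gives $G=T/D$ near the origin, with coprime real polynomials $T$ and $D$.

We now identify $\Pi$. The identity $ST=D\Psi$ holds near the origin and hence on $\CC^d$. As $T$ and $D$ are coprime, $S$ vanishes on the zero set of each irreducible complex factor of $D$. By Lemma \ref{lem:exp}, all these factors have degree $1$. For $w\in\Omega$, the identity $D(\zeta w)f_w(\zeta)=T(\zeta w)$ and the pole in Lemma \ref{lem:lines} give $D(aw/\|w\|_*)=0$. By density, $D$ vanishes on $\partial(a\Pi)$. Thus finitely many hyperplanes cover $\partial\Pi$. So $\Pi$ is a polytope, and $\phi$ has finite support.

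Finally, consider the lifetime. We have $D(0)\ne0$. Otherwise $T=DG$ would vanish on an open piece of one of the complex hyperplanes in $\{D=0\}$, contradicting coprimality. By analytic continuation $D(iw)\widehat K(w)=T(iw)$, so $D(-\partial)K=0$ away from the origin. Let $z$ be a vertex of $\Pi$. On the interior of its normal cone, $K(x)=\EE e^{-\xi\ip{z}{x}}$. Hence
\[\EE\big[D(\xi z)e^{-r\xi}\big]=0\qquad\text{for all }r>0.\]
By uniqueness of Laplace transforms, $\xi$ is almost surely a zero of $\lambda\mapsto D(\lambda z)$. This polynomial is nonzero because $D(0)\ne0$, so $\xi$ takes finitely many values.
\end{proof}

\begin{ex}
The three cut directions of \cite[Example 2.1]{OT} give a norm $\|x\|=\alpha|x_1|+\beta|x_2|+\gamma|x_1+x_2|$ with positive weights. The vertices of its unit ball lie on the lines through $p_1=e_1$, $p_2=e_2$ and $p_3=e_1-e_2$. Let $\tau_p$ denote translation by $p$. Then
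\[\prod_{j=1}^3\big(2\cosh\|p_j\|-\tau_{p_j}-\tau_{-p_j}\big)\,e^{-\|\cdot\|}\]
is supported in the hexagon $\sum_j[-p_j,p_j]$. This hexagon contains $19$ lattice points, of which $7$ are interior. The difference operator has a positive symbol, so it is invertible on $\ell^2(\mathbb Z^2)$. Thus the Gram matrix of this kernel on $\mathbb Z^2$ factors exactly as $A^{-1}\Phi$, where $A$ and $\Phi$ have at most $19$ and $7$ nonzero entries per row.
\end{ex}

Theorem \ref{thm:packet} and Theorem \ref{thm:random}(1) together characterize the Mondrian.

\begin{cor}
An integrable STIT kernel, with fixed or random lifetime, is Markov and has a packet if and only if $K(x)=e^{-\|Ax\|_1}$ for an invertible $d\times d$ matrix $A$.
\end{cor}

\section{Conclusion and future work}

Both forms of locality are now classified for fixed lifetimes, and packets are classified for all integrable mixtures. Three questions remain.

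First, our treatment of the Markov property for random lifetimes is incomplete. Theorem \ref{thm:random} omits singular $\phi$ with infinite support, and its second part assumes $\EE\xi^2<\infty$. We know of no further integrable examples. Must a Markov STIT kernel with non-constant lifetime have an ellipsoid as its zonoid?

Second, the packets constructed above use nodes aligned with the vertices of the unit ball. When the cut directions are rational, the nodes can be taken in a lattice. To obtain a regression algorithm on a bounded domain, one also needs one-sided packets at the boundary, like those of \cite{CDT} in dimension one.

Finally, an infinite STIT forest is a kernel estimator with the different kernel $\EE[1_{\{x\in Z_0\}}/V(Z_0)]$, where $Z_0$ is the cell containing the origin \cite[Proposition 5.1]{OT}. Our results do not cover this kernel. Is it Markov, or does it have a packet, for any choice of cut directions?

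\end{document}
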